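# How Uniform Is an Optimal Sensor Schedule? Worst-Case Spread Three for Three Sensors, Unbounded for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sensors, each observing its own unstable linear system, share a reliable channel that carries one local estimate per slot. Periodic schedules minimizing the average estimation error are known to satisfy a uniformity condition, stated through majorization. We ask how uniform they actually are. The *spread* of a schedule is the largest difference between two off-duty durations of the same sensor. Spread one is known to suffice for two sensors. We prove that for three sensors some optimal schedule has spread at most three, whatever the systems, and that three cannot be lowered. From four sensors on there is no bound: every optimal periodic schedule may give one sensor both a duration of at most 18 slots and an arbitrarily long one. Two-dimensional systems suffice for this, and scalar systems suffice from five sensors on. Finally, for $n\ge4$ scalar systems, restricting to periodic schedules of spread below $2^{n-4}$ can raise the cost by an arbitrary factor.

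## 1. Introduction

When sensors monitoring different processes report over one channel, each estimation error grows until its sensor is granted a slot. The error accumulated between two transmissions is convex in their distance. Every sensor therefore prefers evenly spaced transmissions, and these preferences conflict because transmissions must not collide.

Earlier work on this conflict falls into two groups. In the first, the transmission frequencies are prescribed. Hajek (1985) showed that a most regular sequence is optimal for a single stream in a queueing problem. Kempe et al. (2018) constructed collision-free sequences in which the longest and shortest durations of each stream have bounded ratio.

In the second group, the whole schedule is optimized. Shi and Zhang (2012) solved the two-sensor estimation problem, and Anily and Bramel (2000) solved a two-object service problem. Anily et al. (1998, 1999) studied linearly growing costs, and found optimal three-machine schedules for part of the parameter range. For any number of sensors, Han et al. (2016) proved that a periodic optimum exists. They also gave a necessary condition called *uniformity*: no other schedule with the same transmission counts may be more even, in the majorization order, for all sensors at once. Later work quotes this as saying that each sensor transmits as uniformly as possible (Guo et al., 2019, Lemma 1).

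The majorization condition is a joint one, and it allows one sensor to be uneven for the benefit of the others. In this work we ask how large that sacrifice can be. To our knowledge, neither a bound independent of the systems nor an example ruling one out was available beyond two sensors. The contributions are as follows.

1. For three sensors, every optimal schedule of least period has spread at most three (Theorem 1). The constant is attained by scalar systems (Theorem 2).
2. For four or more sensors, optimal periodic schedules can be forced to contain bursts separated by arbitrarily long silences. The systems can be two-dimensional, or scalar if there are at least five (Theorem 3).
3. For $n\ge4$, no constant-factor guarantee is possible with periodic schedules of spread below $2^{n-4}$ (Theorem 4).

Section 2 states the problem. Section 3 proves the three-sensor bound, and Section 4 constructs non-uniform optima. Section 5 discusses the cost of enforcing uniformity, and Section 6 concludes.

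*Notations:* A schedule is written as a word whose letters are sensors, and a *factor* is a block of consecutive letters. We say *gap* for an off-duty duration, and also for the interval between the two transmissions that bound it.

## 2. Problem Setup

### 2.1 System Model

We use the model of Han et al. (2016). For $i=1,\dots,n$,
$$x^i_{k+1}=A_ix^i_k+w^i_k,\qquad y^i_k=C_ix^i_k+v^i_k,$$
with independent white Gaussian noises of covariances $Q_i\ge0$ and $R_i>0$. Each $A_i$ is unstable, $(A_i,\sqrt{Q_i})$ is controllable, and $(A_i,C_i)$ is observable. Sensor $i$ runs a steady-state Kalman filter with error covariance $P_i$. Exactly one sensor transmits in each slot.

Put $h_i(X)=A_iXA_i^\top+Q_i$. The remote error covariance $j$ slots after a transmission is $h_i^j(P_i)$, so a gap of length $d$ costs
$$F_i(d)=\sum_{j=0}^{d-1}\mathrm{Tr}\,[h_i^j(P_i)].$$
The summands increase strictly (Han et al., 2016, Lemma 1) and tend to infinity. Hence $F_i$ is strictly convex. Section 3 uses no other property of the systems.

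The cost $J$ of a schedule is the limit superior of the time average of the summed traces, and $J^*$ is its infimum. A *cycle* is a two-sided schedule with a specified period $T$ in which every sensor occurs. For a cycle, $J$ is the total cost of the gaps in one period, divided by $T$.

A *cut* is a boundary between consecutive slots. Its *age vector* lists the distances to the latest transmission of each sensor. A cycle is *simple* if its $T$ cuts have distinct age vectors. Splitting at repeated age vectors decomposes any cycle into simple cycles that together have the same gaps. The cost of the cycle is a weighted mean of their costs.

The next fact is due to Han et al. (2016, Theorem 2). We include a short proof to make clear that equal spectral radii are allowed.

**Lemma 1.** *Some cycle has cost $J^*$.*

*Proof.* Consider a long gap of sensor $i$, of length $d$. Among any $2n-1$ consecutive slots inside it, some sensor $j$ transmits three times. Give the middle one of three successive such slots to $i$. Sensor $j$ loses at most $F_j(2n)$, while $i$ gains at least $F_i(d)-F_i(d-1)-F_i(1)$, which tends to infinity with $d$.

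So there is $\Delta$ such that a cheapest cycle of any given period has all gaps at most $\Delta$. Only finitely many simple cycles have this property, so a cheapest cycle exists.

In any schedule of finite cost, the ages are bounded along some sequence of times $T\to\infty$. Closing the first $T$ slots into a cycle changes the total cost by $O(1)$. Hence no schedule beats the cheapest cycle. ∎

### 2.2 Problem of Interest

**Definition 1 (Spread).** The spread of a sensor in a cycle is its longest gap minus its shortest gap. The spread of the cycle is the largest spread of a sensor.

**Problem 1.** Determine
$$S(n):=\sup_{\text{networks of }n\text{ systems}}\ \ \min_{\text{optimal cycles }\theta}\ \mathrm{spread}(\theta).$$

The solution of Shi and Zhang (2012) alternates a run of one sensor with a single transmission of the other, which gives $S(2)=1$. We show that
$$S(3)=3,\qquad S(n)=\infty\quad(n\ge4).$$

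## 3. Near-Uniformity for Three Sensors

Call an optimal cycle *shortest* if no optimal cycle has a smaller period. We first show that in such a cycle one sensor fills the space between the other two. We then study the few places where those two come close to each other.

### 3.1 Splicing of Cycles

For a cut $c$, let $I_i(c)$ be the gap of sensor $i$ containing $c$, translated so that $c$ is at the origin. Two cuts $c,c'$ are *nested* if, for every $i$, one of $I_i(c)$ and $I_i(c')$ contains the other. Two intervals with the same left endpoint, or the same right endpoint, always satisfy this.

The following is an uncrossing argument of the kind used for ground states of convex chains (Aubry and Le Daeron, 1983).

**Lemma 2.**

(i) *Two cuts of a shortest optimal cycle that are distinct modulo $T$ are not nested.*

(ii) *If two cuts of optimal cycles are nested, then none of the containments is strict at both ends.*

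*Proof.* Join the past of each cut to the future of the other. This replaces gaps $[-a,b]$ and $[-a',b']$ by $[-a,b']$ and $[-a',b]$. If $a\le a'$ and $b\le b'$, the new lengths have the same sum as the old ones and lie between them. The cost therefore does not increase, and it decreases if both inequalities are strict.

In (i), each of the two stretches between the cuts contains every sensor. Otherwise some $I_i(c)$ and $I_i(c')$ would be distinct translates of one interval. The operation thus produces two shorter cycles, both optimal, which is impossible.

In (ii), it joins one period of each cycle into a single cycle, whose cost cannot be below $J^*$. ∎

### 3.2 Existence of a Hub

Let $n=3$. A sensor $H$ is a *hub* of a cycle if the other two sensors $X,Y$ form none of the factors $XX$, $YY$, $XYX$, $YXY$.

**Lemma 3.** *Every shortest optimal cycle has a hub. Moreover, each factor consisting of three different letters occurs at most once per period.*

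*Proof.* Let $x,y,z$ be the sensors in any order. We begin with three observations.

(a) The factor $xyz$ occurs at most once per period. The cuts after two occurrences have the same age vector, so they are nested.

(b) The factors $xzx$ and $yzy$ do not both occur, because the cuts $x|zx$ and $y|zy$ are nested.

(c) Suppose that $xx$ occurs, and let $c'$ be a cut between two letters other than $x$ that lies in a $y$-gap of length at most two. Then the $z$-gap containing $c'$ differs, modulo $T$, from the one containing $xx$, and is at least as long.

To see (c), suppose otherwise, delete one letter of $xx$, and insert it at $c'$. Two $x$-gaps $1$ and $d$ become two gaps of length at least two with sum $d+1$, which is strictly cheaper. A $y$-gap of length at least three loses a slot to one of length at most two. The $z$-gaps either are unchanged or pass a slot from a longer gap to a shorter one. The total cost falls, a contradiction.

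*Step 1: $xx$ and $yy$ do not both occur.* Suppose they do. By (c), applied both ways, they lie in different $z$-gaps of equal length, and no $z$-gap contains both. Let $u$ and $u'$ be the words filling these two gaps, with $xx$ in $u$. Align the two gaps.

If $xx$ is neither a prefix nor a suffix of $u$, compare the cut $x|x$ with the aligned cut of $u'$. Since $u'$ has no $xx$, the latter reads $y|y$, $yx|y$ or $y|xy$. In each case the two cuts are nested, contrary to Lemma 2(i).

So $xx$ is a prefix or suffix of $u$. Likewise $yy$ is a prefix or suffix of $u'$. The reversed cycle is also optimal, and in it or in the original cycle there is a cut $y|y$ with the same $z$-interval as $x|x$. This contradicts Lemma 2(ii).

*Step 2: if $xx$ occurs, then $x$ is a hub.* By Step 1, neither $yy$ nor $zz$ occurs. Suppose that $yzy$ occurs, with middle letter $z_0$. By (c), neither $z$-gap bounded by $z_0$ contains $xx$, and both have length at least three. The context is therefore $xyzyx$.

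By (b), every $z$ lies in a maximal $x$-free block of length at least two. Such a block begins with $yz$ or $zy$. By (a), a period contains at most one of these blocks besides our $yzy$. Every $z$-gap thus either lies within that block or is bounded by a copy of $z_0$. None contains $xx$, a contradiction. The factor $zyz$ is excluded in the same way.

*Step 3: no letter is immediately repeated.* If there is no hub, then each pair of letters forms a factor of the type $xyx$. By (b) these three factors have different middle letters. We may name them $xyx$, $yzy$, $zxz$, and (b) then excludes $zyz$, $xzx$, $yxy$.

Call the steps $x\to y$, $y\to z$, $z\to x$ forward and the others backward. A forward step is sometimes followed by a backward step, but the converse never happens. This is impossible in a periodic word. ∎

Consider any cycle with hub $H$. Suppose that one period has $N$ transmissions of $X$ and $Y$, which form $m$ adjacent pairs. Then $H$ has $m$ gaps of length three, $N-2m$ of length two and $T-2N+m$ of length one. Its cost per period is
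$$TF_H(1)+N\big(F_H(2)-2F_H(1)\big)+m\big(F_H(3)-2F_H(2)+F_H(1)\big).\tag{1}$$
The coefficient of $m$ is positive. Thus rearranging $X$ and $Y$ does not raise the cost of $H$, provided that $H$ remains a hub and $m$ does not increase.

### 3.3 Boundedness of the Spread

A *contact* is a transmission of $X$ at some slot $t$ together with one of $Y$ at a slot $p$, where $|p-t|\le2$. We call $p-t\in\{\pm1,\pm2\}$ an *offset* of this $Y$. A $Y$ is *pinned* if it has an offset. The $Y$-gaps between two successive pinned $Y$'s form an *arc*. An $X$-gap or $Y$-gap is *empty* if only $H$ occurs inside it.

A shortest optimal cycle with hub $H$ is *saturated* if it has the most contacts per period among all cycles with hub $H$ and the same gap lengths for each sensor. The spread depends only on these lengths, so it is enough to study saturated cycles.

**Lemma 4.** *A saturated cycle has the following properties.*

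(i) *It has a contact, and each offset occurs at most once per period.*

(ii) *It does not have both an empty $X$-gap and an empty $Y$-gap.*

(iii) *If a $Y$-gap is followed, less than a period later, by one that is shorter by at least two, then some $Y$ between them has a positive offset. If the later gap is longer by at least two, then some $Y$ between them has a negative offset. Here "between" includes the facing endpoints.*

(iv) *Gaps in one arc differ by at most one. Permuting them gives a saturated cycle with the same contacts.*

*Proof.* (i) If there were no contact, we could translate all the $Y$'s until one appeared. The four offsets correspond to the factors $HXY$, $HYX$, $XHY$, $YHX$, so Lemma 3 applies.

(ii) By symmetry, suppose that an empty $X$-gap $I$ is no longer than an empty $Y$-gap. Let $G$ be the $Y$-gap containing $I$. Translate a second copy of the cycle so that its empty $Y$-gap contains $I$, and either contains $G$ or is contained in $G$.

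Take the cut just after the left endpoint of $I$. The next letter is $H$ in both copies, and $I$ lies strictly within the $X$-gap of the second copy. The two cuts are distinct and nested, contrary to Lemma 2(i).

(iii) Otherwise move all the $Y$'s between the two gaps one slot toward the longer gap. This creates no collision and no adjacent pair, and it lowers the cost of $Y$. By (1) the total cost falls.

(iv) The first claim follows from (iii). Exchanging two consecutive gaps of an arc therefore moves one unpinned $Y$ by at most one slot. The hub, the gap lengths and all existing contacts are preserved. By maximality, no new contact appears. ∎

The next lemma limits the difference between two arcs.

**Lemma 5.** *In a saturated cycle, let different arcs $\mathcal A$ and $\mathcal B$ contain gaps of lengths $D$ and $d$, respectively, with $D-d\ge3$.*

(i) *If $\mathcal A$ ends at a $Y$ whose largest offset is $\alpha$, and $\mathcal B$ ends at a $Y$ with an offset $\beta<\alpha$, then $D-d=3$ and $\alpha-\beta\ge3$.*

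(ii) *If $\mathcal A$ starts at a $Y$ whose smallest offset is $\alpha$, and $\mathcal B$ starts at a $Y$ with an offset $\beta>\alpha$, then $D-d=3$ and $\beta-\alpha\ge3$.*

*Proof.* Statement (ii) is (i) for the reversed cycle. Suppose that (i) fails. Since $\alpha-\beta\le4$, we have
$$D-d\ge\alpha-\beta,\qquad D-d>\min\{3,\alpha-\beta\}.\tag{2}$$

By Lemma 4(iv), we may make $D$ and $d$ the last gaps of their arcs. Let them end at $p$ and $p'$, where $p<p'<p+T$. The corresponding $X$'s are at $t=p-\alpha$ and $t'=p'-\beta$. Then $t<t'$, and $t+T-t'\ge D-(\alpha-\beta)>0$. Let $f$ and $f'$ be the lengths of the $X$-gaps ending at $t$ and $t'$.

*Step 1.* We claim that
$$f'+\alpha\ge2,\qquad f+\beta\ge2.\tag{3}$$
The $X$ at $t'-f'$ precedes $p'$, so $f'+\beta\ge1$. This gives the first inequality.

The second is clear if $\beta>0$. If $\alpha<0$, then $(\alpha,\beta)=(-1,-2)$, and the $Y$ at $p$ has no positive offset. Hence $f+\alpha\ge3$, which suffices.

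It remains to exclude the case $\alpha>0>\beta$ with $f\le1-\beta$. Here $f\le\min\{3,\alpha-\beta\}<D-d$. Also $\alpha-D\le\beta-d<-f$. So the $X$-gap $[t-f,t]$ lies inside the gap $D$ and is empty. By Lemma 4(ii), the gap $d$ contains an $X$.

Remove the $f$ slots of this empty $X$-gap, which read $H^{f-1}X$, and insert them after that $X$. The $X$-gaps and $m$ are unchanged. Since $D-f>2$, no factor $YXY$ is created, so $H$ remains a hub. The two $Y$-gaps become $D-f$ and $d+f$, which is strictly cheaper. This contradiction proves (3).

*Step 2.* We split the cycle in two:

- $\theta_1$ repeats the $X$'s of $[t,t']$ and the $Y$'s of $[p,p')$, with period $t'-t$;
- $\theta_2$ repeats the $X$'s of $[t',t+T]$ and the $Y$'s of $[p',p+T)$, with period $t+T-t'$.

All remaining slots go to $H$. Consecutive copies share one $X$, which we call the seam. With the seam at $0$, the next $X$ is at position at least $2$, and the other neighbours are as follows.

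| | previous $X$ | last $Y$ of the earlier copy | first $Y$ of the later copy |
|---|---|---|---|
| $\theta_1$ | $-f'$ | $\beta-d\le-1$ | $\alpha$ |
| $\theta_2$ | $-f$ | $\alpha-D\le-3$ | $\beta$ |

The $X$-gaps and $Y$-gaps are those of the original cycle, except that $d$ and $D$ become $d+(\alpha-\beta)$ and $D-(\alpha-\beta)$. By (2), this does not increase their cost.

By (3) and the table, an $X$ and a $Y$ that do not belong to a common copy are at least two slots apart. So there is no collision, no new adjacent pair and no factor $XYX$. A factor $YXY$ would need a $Y$-gap $[-1,1]$ between two copies. But that gap has length at least three in $\theta_1$, and starts at or before $-3$ in $\theta_2$.

Thus $H$ is a hub of both cycles. By (1) their total cost is at most the original one, so both are optimal and shorter. This is a contradiction. ∎

We can now prove the main bound.

**Theorem 1 (Near-uniformity).** *For any three systems satisfying the assumptions of Section 2, every shortest optimal cycle has spread at most three.*

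*Proof.* Take the cycle saturated. The hub has gaps in $\{1,2,3\}$. By symmetry it is enough to treat $Y$.

Suppose that $Y$ has gaps $D\ge d+4$. By Lemma 4(iv), they lie in different arcs. Let the arc containing $D$ run from $p_1$ to $p_2$, and let the one containing $d$ run from $p_3$ to $p_4$. Distinct pinned $Y$'s have no offset in common. Lemmas 5 and 4(iii) therefore give:

- every offset of $p_2$ is smaller than every offset of $p_4$;
- every offset of $p_3$ is smaller than every offset of $p_1$;
- some $Y$ from $p_2$ to $p_3$ has a positive offset;
- some $Y$ from $p_4$ to $p_1$ has a negative offset.

If $p_2=p_3$, this $Y$ has a positive offset. Then $p_4$ and $p_1$ both have the single offset $2$ and so coincide, contradicting the last item. The case $p_4=p_1$ is symmetric.

Hence the four $Y$'s are distinct, each has one offset, and no other $Y$ is pinned. The four conditions leave two possibilities for the offsets of $(p_1,p_2,p_3,p_4)$.

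*Offsets $(-1,1,-2,2)$.* Since $p_3$ has no positive offset, Lemma 4(iii) shows that the arc from $p_2$ to $p_3$ has gaps at most $d+1\le D-3$.

*Offsets $(2,-2,1,-1)$.* Since $p_1$ has no negative offset, Lemma 4(iii) shows that the arc from $p_4$ to $p_1$ has gaps at least $D-1\ge d+3$.

In both cases, the arc starting at offset $-1$ has a gap exceeding, by at least three, a gap of the arc starting at offset $1$. This contradicts Lemma 5(ii). ∎

**Remark 1.** The proof applies to any strictly convex gap costs for which an optimal cycle exists. It therefore also covers three sources with strictly increasing, unbounded age-of-information penalties on a reliable channel.

## 4. Construction of Non-uniform Optimal Schedules

### 4.1 Deadlines as Limits of Linear Systems

Replacing $F_i(d)$ by $F_i(d)+a_id+b$, with the same $b$ for every sensor, adds the constant $\sum_ia_i+b$ to the cost of every cycle. We call such costs *equivalent*.

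A *limit problem* specifies, for each sensor, a finite set $G_i$ of allowed gap lengths and costs $e_i:G_i\to\mathbb R$. A cycle is *allowed* if all its gaps are allowed. A family of networks indexed by $\lambda$ *realizes* the limit problem if it has equivalent costs $E_i$ such that, as $\lambda\to\infty$,
$$E_i(d)\to e_i(d)\quad(d\in G_i),\qquad \Lambda:=\min_i\inf_{d\notin G_i}E_i(d)/d\to\infty.$$

**Lemma 6.** *Suppose that a realized limit problem has an allowed cycle. Then the $E$-cost of simple cycles that are not allowed tends to infinity uniformly. For large $\lambda$, every optimal cycle is allowed and is optimal in the limit problem.*

*Proof.* Put $K=\prod_i\max G_i$. In a simple cycle, at most $K$ cuts per period lie only in allowed gaps. If the other gaps have total length $\ell\ge1$, then $T\le\ell+K\le(K+1)\ell$. The cost is therefore at least $\Lambda/(K+1)-O(1)$.

There are finitely many allowed simple cycles, and their costs converge. The second claim follows because every optimal cycle decomposes into optimal simple cycles. ∎

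*Scalar systems.* Take $A=\sqrt\lambda$, $C=1$ and $Q=R=s$. Then
$$F(d)=w(\lambda^d-1)-\sigma d,\qquad \sigma=\frac{s}{\lambda-1},\quad w=\frac{P+\sigma}{\lambda-1}.\tag{4}$$
Since $P$ is proportional to $s$, any $w>0$ can be obtained. Put $w=\lambda^{-\delta}$ and $E(d)=w(\lambda^d-1)$. This realizes two kinds of sensor:

- a *hard deadline* $q$, for $\delta=q+\frac12$: the gaps $1,\dots,q$ are allowed and free;
- a *soft deadline* $q$, for $\delta=q$: the same gaps are allowed, but a gap of length $q$ costs one.

*Two-dimensional systems.* Take $A=\mathrm{diag}(\sqrt\lambda,0)$, $C=I$ and $Q=R=\mathrm{diag}(s,s')$. The second coordinate adds $s'd-s'/2$ to (4) for $d\ge1$. Hence any costs $w_i\lambda^d+a_id+b_i$ with $w_i>0$ are equivalent to those of such a network: choose $s_i'=2(b-b_i-w_i)$ with $b$ large.

In particular, we may use
$$\psi_k(d)=\lambda^d-\lambda^k\big(1+(d-k)(\lambda-1)\big).$$
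This function vanishes at $k$ and $k+1$. It is at least $\lambda^k(\lambda-2)$ for $d<k$, and at least $\binom{d-k}{2}(\lambda-1)^2$ for $d\ge k+2$. So $\psi_k$ plus any fixed affine function realizes the allowed set $\{k,k+1\}$, with arbitrary costs on it.

### 4.2 Tightness of the Three-Sensor Bound

**Theorem 2.** *There are three scalar systems for which every optimal cycle has spread at least three. Consequently $S(3)=3$.*

*Proof.* Give $H$ the soft deadline $2$, and give $X$ and $Y$ the hard deadlines $5$ and $29$. In an allowed cycle, no two slots outside $H$ are adjacent. If $X$ and $Y$ transmit $N_X$ and $N_Y$ times per period, the limit cost is
$$\frac{N_X+N_Y}{T}=\frac15+\frac1{29}+\frac1T\Big(\frac{\Gamma_X}{5}+\frac{\Gamma_Y}{29}\Big).\tag{5}$$
Here $\Gamma_X=5N_X-T$ and $\Gamma_Y=29N_Y-T$ are the total amounts by which the gaps fall short of their deadlines.

Take $T=55$, with $X$ at the multiples of five and $Y$ at slots $2$ and $28$. The $Y$-gaps are $26$ and $29$, and the last term of (5) equals $3/(29\cdot55)$.

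Now take an allowed cycle in which $Y$ has spread at most two. Its $N_Y$ pairs of consecutive $Y$-gaps are of two kinds.

In a pair of the first kind, every $X$-gap meeting the pair has length five. Relative to these $X$'s, its three $Y$'s lie at residues $2$ or $3$ modulo five. So both gaps are congruent to $0$ or $\pm1$, and they are not both congruent to $-1$. They are at most $29$ and differ by at most two, so both are at most $26$. If there are $N_1$ such pairs, then $\Gamma_Y\ge3N_1$.

Every other pair meets an $X$-gap of length at most four. Such a gap contains at most one $Y$, so it meets at most three pairs. Thus $\Gamma_X\ge(N_Y-N_1)/3$.

The last term of (5) is therefore at least
$$\frac{N_Y}{15T}\ge\frac1{15\cdot29}>\frac3{29\cdot55}.$$
The cycle is not optimal in the limit problem, and Lemma 6 completes the proof. ∎

### 4.3 Bursts with Four or More Sensors

The idea is to build a group of fast sensors for which releasing two slots costs no more than releasing one. A slow sensor then takes both. We need one elementary observation.

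**Lemma 7.** *Let a slot $g$, used by none of the sensors $1,2,3$, lie in a gap of sensor $1$ of length at most three. Then one of the following holds.*

(i) *The gaps of sensors $2$ and $3$ containing $g$ have total length at least ten.*

(ii) *Up to reversal and exchange of $2$ and $3$, the slot occurs in a factor $1g21$, and the gap of sensor $3$ containing it has length at least five.*

*Proof.* If neither $2$ nor $3$ occurs in the gap of sensor $1$, both of their gaps extend beyond it on each side, with distinct endpoints. This gives (i). Otherwise exactly one of them occurs in it, which gives (ii). ∎

**Theorem 3 (Bursts).** *Let $n\ge4$ and $L\ge1$. There is a network of $n$ two-dimensional systems, with common $A$ and $C$, in which every optimal cycle gives one sensor both a gap of length at most $18$ and a gap of length at least $L$. For $n\ge5$ the systems can be scalar. In particular, $S(n)=\infty$ for $n\ge4$.*

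*Proof.* A slot used by none of the fast sensors is a *guest slot*, written $g$. We construct fast sensors with nonnegative limit costs, a constant $\gamma>0$, and words $U,V$ with two properties.

**(B1)** If all fast gaps are allowed and $t$ is a guest slot, then the fast gaps contained in $[t-9,t+9]$ cost at least $\gamma$ in total.

**(B2)** The word $U$ has no guest slot. The word $V$ has length nine and two guest slots, five apart. Every cyclic concatenation of blocks $U^kV$, with $k\ge1$, has allowed fast gaps and costs $\gamma$ per block.

*Three fast two-dimensional systems.* Allow sensor $1$ the gaps $2$ and $3$, both free. Allow sensors $2$ and $3$ the gaps $4$ and $5$, at costs zero and one. Take
$$\gamma=2,\qquad U=2131,\qquad V=2g1321g31.$$
In $UVU$, numbered from slot $0$, sensor $1$ is at $1,3,6,9,12,14,16$. Sensor $2$ is at $0,4,8,13$, and sensor $3$ is at $2,7,11,15$. This verifies (B2).

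For (B1), put $t=0$. In case (i) of Lemma 7, both gaps have length five. In case (ii), sensor $2$ transmits at $1$, and sensor $3$ has the gap $[-2,3]$. The previous transmission of sensor $2$ is at $-4$ or $-3$. The first choice gives a second gap of length five.

With the second choice, sensor $1$ must transmit at $-4$. The preceding transmissions of sensors $1$ and $3$ then occupy both $-6$ and $-7$. So sensor $2$ has the gap $[-8,-3]$. This proves (B1).

*Four fast scalar systems.* Give sensor $0$ the soft deadline $3$, and give sensors $1,2,3$ the hard deadlines $7,9,9$. Take
$$\gamma=1,\qquad U=10201030,\qquad V=g0120g030.$$
In $UVU$, sensor $1$ is at $0,4,10,17,21$, sensor $2$ is at $2,11,19$, and sensor $3$ is at $6,15,23$. Sensor $0$ has exactly one gap of length three. This verifies (B2).

For (B1), suppose that no gap of sensor $0$ of length three lies in $[t-9,t+9]$. Then sensor $0$ occupies at least one of any two adjacent slots in $[t-8,t+8]$. The gaps of sensors $1,2,3$ containing $t$ lie in this interval. Deleting the slots of sensor $0$ shortens them to at most $3,4,4$, which contradicts Lemma 7.

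*Adding the slow sensors.* Give one further sensor, called the guest, the hard deadline $q=k|U|+4$, where $k\ge3$ and $q\ge L+18$. Repeat $U^kV$ and assign both guest slots to it. Its gaps are $5$ and $q$, and the cost is $\gamma/(q+5)$.

If more sensors are required, insert one block $UV$ for each of them. Assign the first guest slot of that block to the new sensor and the second to the guest. With sufficiently many repetitions of $U^kV$, the cost stays below $\gamma/q$. Give each new sensor the resulting period as its hard deadline. In all cases, the limit problem has optimal cost below $\gamma/q$.

Consider an optimal cycle of the limit problem. If all gaps of the guest exceeded $18$, the windows in (B1) around its transmissions would be disjoint. The cost would then be at least $\gamma/q$. So the guest has a gap of length at most $18$.

Let $M$ be its longest gap. Choose its transmissions greedily so that successive choices are more than $18$ apart. They are then at most $M+18$ apart, and (B1) bounds the cost below by $\gamma/(M+18)$. Hence $M>q-18\ge L$. Lemma 6 transfers both conclusions to the linear systems. ∎

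**Remark 2.** These schedules satisfy the majorization condition of Han et al. (2016), as all optimal schedules must. The guest cannot be made more even without making another sensor less even. That condition thus gives no bound on the spread of an individual sensor once $n\ge4$.

## 5. Discussion on the Cost of Enforcing Uniformity

Theorem 3 concerns exact optimality, and does not say that bursts save much. We now show that restricting the spread can also be expensive. The deadline list $(3,4,5,8)$ and the doubling operation below are familiar from pinwheel scheduling (Holte et al., 1989; Gąsieniec et al., 2022; Kawamura, 2024).

**Theorem 4.** *For every $n\ge4$ and $\kappa>0$, there are $n$ scalar systems for which every cycle of spread less than $2^{n-4}$ costs more than $\kappa J^*$.*

*Proof.* Call a list of hard deadlines *tight* if some cycle meets it, but no cycle containing an additional idle slot does.

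The list $(3,4,5,8)$ is met by $12413213$. In any cycle meeting it, Lemma 7 shows that each slot unused by $1,2,3$ has the context $31g213$ or $312g13$. Two such slots at distance less than five would therefore form $2g131g2$, which violates the deadline of sensor $2$. An idle slot would thus force a gap of length at least ten on sensor $4$. So the list is tight.

These contexts also show that sensor $1$ has a gap of length three and sensor $3$ has one of length five. They cannot both have constant gaps, since progressions with coprime differences intersect. Every cycle meeting the list therefore has spread at least one.

Let $(q_1,\dots,q_k)$ be tight, and consider $(2,2q_1,\dots,2q_k)$, calling the new sensor $0$. Interleaving $0$ with a cycle for the old list meets the new list.

Conversely, delete the $0$'s from any cycle meeting the new list, possibly with idle slots. Each gap of sensor $i$ shrinks to at most $q_i$, and to at most $q_i-1$ if it contained $00$. An occurrence of $00$ would therefore allow an idle slot to be inserted. By tightness there is no $00$ and no idle slot. So the new list is tight, and its cycles have exactly doubled gaps.

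After $n-4$ doublings, every allowed cycle has spread at least $2^{n-4}$. Realize these deadlines by (4). Since $\sigma\le\lambda^{1-\delta}\to0$, the true costs and the $E$-costs differ by $o(1)$. In particular, $J^*\to0$.

A cycle of spread less than $2^{n-4}$ decomposes into simple cycles of no larger spread, none of which is allowed. By Lemma 6, its cost tends to infinity, uniformly over all such cycles. ∎

## 6. Concluding Remarks

We determined the worst-case spread needed for optimal collision-free scheduling of unstable linear systems. It is one for two sensors, three for three sensors, and unbounded for four or more. With three sensors, a search for an optimum may be confined to schedules in which each sensor uses at most four consecutive gap lengths. With four, any such restriction that is independent of the systems can exclude every optimal cycle.

Two questions remain. Our four-sensor construction uses a memoryless second coordinate, and we do not know whether four *scalar* systems admit a bounded spread. We also do not know how large a spread is needed for a constant-factor guarantee. Theorem 4 shows that it must be at least exponential in the number of sensors.
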